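\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ri}{R_{\mathrm{init}}}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{ZONA: An Optimal Single-loop Zeroth-order Bilevel Algorithm\\ with Outer Cost Independent of the Inner Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In black-box stochastic bilevel optimization, both objectives are known only through the values of their samples. For $d$ outer and $p$ inner variables, the single-loop methods of Rando and Vaiter reach a squared hypergradient norm $\eps$ with $\cO(p(d+p)^2\eps^{-2})$ and $\cO((d+p)\eps^{-2})$ evaluations of each objective. We determine how much of the dependence on $p$ is necessary. Under the same assumptions, we introduce ZONA, a single-loop method that performs $\cO(\eps^{-1})$ iterations and evaluates the outer objective $\cO(d\,\eps^{-3/2})$ times, however large $p$ is. Its total number of evaluations is
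\[
\cO\big(d\,\eps^{-3/2}+p\,\sigma^{3/2}\eps^{-3/2}+p\,\eps^{-1}\big),
\]
where $\sigma\in[0,1]$ is the normalized noise level of the inner gradient. The inner dimension thus enters the leading term only through the inner noise. We also prove that, in high dimension, each of the three terms is necessary for every randomized algorithm, even if samples can be reused freely.
\end{abstract}

\noindent{\bf Keywords:} Bilevel Optimization, Zeroth-order Optimization, Variance Reduction, Oracle Complexity.

\smallskip
\noindent{\bf AMS Mathematics Subject Classification:} 90C56, 90C15, 90C26, 68Q25.

\section{Introduction}

In a bilevel problem, the quality of an outer variable $x\in\R^d$ is measured at the minimizer $z^*(x)\in\R^p$ of an inner objective. Hyperparameter selection is the standard example \cite{franceschi}. There $z$ contains the weights of a model, and $p$ can exceed $d$ by orders of magnitude. When derivatives are available, one approximates the gradient of the value function ({\it the hypergradient}) by implicit differentiation \cite{ghadimi,dagreou}. When only function values are available ({\it zeroth-order setting}), each derivative has to be replaced by finite differences. Aghasi, Ghadimi and Kwon \cite{ag,akg} did this with nested loops. Rando and Vaiter \cite{zoba} removed the inner loops, so that all evaluations of an iteration can run in parallel. The best complexity in these works is $\cO((d+p)\eps^{-2})$.

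The factor $d+p$ looks unavoidable, since the hypergradient involves the gradient of the outer objective in all $d+p$ variables and a linear system of size $p$. On the other hand, the value function has only $d$ variables. It is therefore natural to ask which of these computations really have to pay for the inner dimension.

\noindent We answer this question with matching upper and lower bounds. Our algorithm, ZONA, estimates the gradient of the outer objective from a number of random directions that does not depend on $p$. For large $p$, the error of this estimate is much larger than the gradient itself. However, the error is spread over all directions, and the hypergradient sees it only through a matrix with $d$ rows. We show that this remains true along the whole approximate solution of the linear system, and for differences between two points, which permits variance reduction. As a result, $\cO(d\eps^{-3/2})$ outer evaluations suffice. At leading order, $p$ is paid only to track $z^*(x)$, and we identify this cost as $\Theta(p\sigma^{3/2}\eps^{-3/2}+p\eps^{-1})$.

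\noindent Section~\ref{sec:alg} presents the problem, the algorithm and earlier work. Section~\ref{sec:main} contains the upper and lower bounds, and Section~\ref{sec:concl} concludes. Complete proofs are in the appendices.

\section{Problem Setting \& Algorithm}\label{sec:alg}

Write $y=(z,x)\in\R^n$ with $n=p+d$, and let $[w]_z,[w]_x$ be the two blocks of $w\in\R^n$. Given $F(y)=\E_\zeta[f(y,\zeta)]$ and $G(y)=\E_\xi[g(y,\xi)]$, we consider
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Psi(x):=F(z^*(x),x),\qquad z^*(x)=\argmin_{z\in\R^p}G(z,x).
\end{equation}
An {\it outer evaluation} returns $f(y,\zeta)$ and an {\it inner evaluation} returns $g(y,\xi)$. As in \cite{zoba}, a sample may be evaluated at several points. Let $H=\nabla^2_{zz}G$. With the normalization of Section~\ref{sec:main} we have $\mu I\preceq H\preceq I$, and expanding $H^{-1}$ in the usual hypergradient formula \cite{ghadimi} gives
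\begin{equation}\label{eq:series}
\nabla\Psi(x)=S(z^*(x),x),\quad S=\sum_{j\ge0}S_j,\quad S_0=\nabla_xF,\quad S_j=-\nabla^2_{xz}G\,(I-H)^{j-1}\nabla_zF\ \ (j\ge1).
\end{equation}

\paragraph*{Auxiliary sequence construction.} Let $h>0$ and let $e_1,\dots,e_p$ be the canonical basis of $\R^p$. At iteration $k$ we draw $b_z$ new samples $\xi_i$ and set
\[
\hat\nabla_zg_k(z,x)=\frac1{b_z}\sum_{i=1}^{b_z}\sum_{l=1}^p\frac{g(z+he_l,x,\xi_i)-g(z,x,\xi_i)}{h}\,e_l .
\]
The inner variable moves along the recursive estimate
\begin{equation}\label{eq:dz}
D_z^0=\hat\nabla_zg_0(y_0),\qquad D_z^k=\hat\nabla_zg_k(y_k)+(1-a_z)\big(D_z^{k-1}-\hat\nabla_zg_k(y_{k-1})\big).
\end{equation}

\paragraph*{Hypergradient approximation.} In the following batches, each sample comes with its own independent direction $w_i$, uniform on $\{-1,1\}^n$. For $v\in\R^p\setminus\{0\}$ and $\bar v=(v/\|v\|,0)\in\R^n$, let
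\begin{align*}
\hat\nabla f(y)&=\frac1{b_f}\sum_{i=1}^{b_f}\frac{f(y+hw_i,\zeta_i)-f(y,\zeta_i)}{h}\,w_i,\\
\hat H(y;v)&=\frac{\|v\|}{b_g}\sum_{i=1}^{b_g}\frac{g(y+hw_i+h\bar v,\xi_i)-g(y+hw_i,\xi_i)-g(y+h\bar v,\xi_i)+g(y,\xi_i)}{h^2}\,w_i,
\end{align*}
and $\hat H(y;0)=0$. With independent copies $\hat H_1,\hat H_2,\dots$ of $\hat H$, define
\begin{equation}\label{eq:chain}
\hat v_0=[\hat\nabla f(y)]_z,\quad \hat v_l=\hat v_{l-1}-[\hat H_l(y;\hat v_{l-1})]_z,\quad
\hat S_0(y)=[\hat\nabla f(y)]_x,\quad \hat S_j(y)=-[\hat H_j(y;\hat v_{j-1})]_x .
\end{equation}
Computing $\hat S_j(y)$ takes $j+1$ stages, and only the first one evaluates $f$.

\paragraph*{Single-loop schedule.} The terms $S_j$ decay geometrically, so late terms can be updated rarely and used with a delay. We give term $j$ the period $P_j=(j+1)^3$. {\it Job} $(j,i)$ starts at iteration $iP_j$, draws new batches, and advances by one stage per iteration. Using the same batches at both points, it computes
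\begin{equation}\label{eq:job}
U_{j,0}=\hat S_j(y_0),\qquad U_{j,i}=\hat S_j(y_{iP_j})+(1-a_x)\big(U_{j,i-1}-\hat S_j(y_{(i-1)P_j})\big).
\end{equation}
It ends before iteration $(i+1)P_j$. With $U_{j,-1}=0$, the outer direction is
\begin{equation}\label{eq:dx}
D_x^k=\sum_{j=0}^JU_{j,\lfloor k/P_j\rfloor-1}.
\end{equation}

\begin{algorithm}[ht]
\caption{ZONA: Zeroth-Order Neumann Algorithm}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $y_0=(z_0,x_0)$, integers $K,J,b_f,b_g,b_z$, stepsizes $\rho,\gamma$, weights $a_x,a_z$, and $h>0$.
\FOR{$k=0,\dots,K-1$}
\STATE For each $0\le j\le J$ such that $P_j$ divides $k$ and $k+P_j<K$, start job $(j,k/P_j)$.
\STATE Advance every running job by one stage.
\STATE Set $z_{k+1}=z_k-\rho D_z^k$ and $x_{k+1}=x_k-\gamma D_x^k$, using \eqref{eq:dz} and \eqref{eq:dx}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent All query points of an iteration are known when it begins, so an iteration is one round of parallel evaluations. At most $K/P_j$ jobs of index $j$ are started, and each uses at most $4b_f$ outer and $8jb_g$ inner evaluations. Since $\sum_j1/P_j<5/4$ and $\sum_jj/P_j<1/2$, the total numbers of outer and inner evaluations satisfy
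\begin{equation}\label{eq:count}
N_f\le5b_fK,\qquad N_g\le4(b_g+pb_z)K .
\end{equation}

\subsection{Related Works}
Throughout, $\eps$ refers to the squared norm of the gradient.

\noindent{\bf Finite-difference methods.} The closest works are \cite{ag,akg,zoba}, whose bounds are collected in Appendix~\ref{app:cost}. We take from \cite{zoba}, and from \cite{dagreou} before it, the use of delayed information to avoid inner loops. Apart from the choice of directions, $\hat H$ is the Hessian--vector surrogate of HF-ZOBA \cite{zoba}. Another family of methods applies finite differences in $x$ to the solution map or to $\Psi$ itself \cite{sow,staudigl}, recently with variance reduction \cite{ebner}. Their directions lie in $\R^d$, but each direction requires its own inner solve. With a black-box inner objective this makes $d$ and $p$ multiply, whereas they add in our bound.

\noindent{\bf Other methods.} The recursions \eqref{eq:dz} and \eqref{eq:job} are the STORM estimator \cite{storm}. Stochastic Neumann series were used for bilevel problems in \cite{ghadimi} and combined with STORM in \cite{sustain,mrbo}, which gives $\tilde\cO(\eps^{-3/2})$ gradients and Hessian--vector products. The method of \cite{fdehbo} attains this order with gradients only. Replacing each derivative by coordinate differences leads to $\tilde\cO((d+p)\eps^{-3/2})$ evaluations of each objective. We therefore do not claim the exponent $3/2$ in $\eps$ as new; our contribution is the dependence on $p$ and $\sigma$. Spending less effort on smaller terms of a series is the principle of multilevel Monte Carlo \cite{giles}.

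\noindent{\bf Lower bounds.} Linear dependence on the dimension is classical for convex zeroth-order problems \cite{duchi}. For single-level non-convex problems, lower bounds in which dimension and accuracy multiply were obtained in \cite{xia,zhang}, under other assumptions on the samples. Our instances hide descent directions by concentration of measure, as in \cite{carmon,risteski}, and use a smooth progress indicator in the spirit of \cite{arjevani}.

\section{Main Results}\label{sec:main}

We use the assumptions of \cite{zoba}, after dividing $f$ by the larger of its two Lipschitz constants and $g$ by the largest of its two Lipschitz constants and its noise level. This rescales $\eps$ by a constant and gives $\mu\in(0,1]$ and $\sigma\in[0,1]$.

\begin{assumption}[Samples]\label{a1}
The derivatives $\nabla f,\nabla g,\nabla^2g$ have expectations $\nabla F,\nabla G,\nabla^2G$, and $\E\|\nabla g(y,\xi)-\nabla G(y)\|^2\le\sigma^2$ for all $y$.
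\end{assumption}
\begin{assumption}[Outer objective]\label{a2}
For all $\zeta$, both $f(\cdot,\zeta)$ and $\nabla f(\cdot,\zeta)$ are $1$-Lipschitz.
\end{assumption}
\begin{assumption}[Inner objective]\label{a3}
For all $\xi$, both $\nabla g(\cdot,\xi)$ and $\nabla^2g(\cdot,\xi)$ are $1$-Lipschitz, and $g(\cdot,x,\xi)$ is $\mu$-strongly convex for all $x$.
\end{assumption}
\noindent We set
\[
\alpha_K=\frac1K\sum_{k=0}^{K-1}\E\|\nabla\Psi(x_k)\|^2,\qquad \Ri=\Psi(x_0)-\inf\Psi+\|z_0-z^*(x_0)\|^2 .
\]

\begin{theorem}[Convergence Rate of ZONA]\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a3} hold. Fix an integer $B\ge2$, let $\bar\sigma=\max(\sigma,B^{-2/3})$, and choose
\begin{gather*}
b_f=dB,\qquad b_g=dB+\lceil6p/\mu\rceil,\qquad b_z=\lceil\bar\sigma^{3/2}B\rceil,\qquad a_x=1/B,\qquad a_z=\bar\sigma/b_z,\\
J=\lceil\mu^{-1}\log B\rceil,\qquad\gamma=\rho^2,\qquad 0<h\le\frac{\mu}{4(J+1)n^2B^2}.
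\end{gather*}
There are $\rho_0,C>0$, depending only on $\mu$, such that for all $0<\rho\le\rho_0$ and $K\ge1$, Algorithm~\ref{alg} satisfies
\[
\alpha_K\le C\Big(\frac{1+\Ri}{\rho^2K}+\frac1{B^2}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:upper}
Let $\eps\in(0,1)$ and $R\ge\max(1,\Ri)$. With $\rho=\rho_0$ and suitable $B=\cO(\eps^{-1/2})$ and $K=\cO(R\eps^{-1})$, we have $\alpha_K\le\eps$ and
\[
N_f=\cO\big(R\,d\,\eps^{-3/2}\big),\qquad N_g=\cO\Big(R\,\big(d\,\eps^{-3/2}+p\,\sigma^{3/2}\eps^{-3/2}+p\,\eps^{-1}\big)\Big).
\]
This holds for all $d,p\ge1$, with constants depending only on $\mu$.
\end{corollary}

\noindent For the lower bound, let $(\zeta_i)$ and $(\xi_i)$ be i.i.d.\ sequences of samples. A {\it zeroth-order algorithm} repeatedly chooses a point $y$ and an index $i$, observes $f(y,\zeta_i)$ or $g(y,\xi_i)$, and finally returns a point $\hat x$. It may be adaptive and randomized, and it may use an index any number of times. We call it {\it $\eps$-accurate} if $\E\|\nabla\Psi(\hat x)\|^2\le\eps$ on every problem that satisfies Assumptions~\ref{a1}--\ref{a3} and has $\Ri\le1$ at $y_0=0$.

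\begin{theorem}[Lower Bounds]\label{thm:lower}
There are absolute constants $c,C,\mu_0,\eps_0>0$ with the following property. Let $\mu\le\mu_0$, $\eps\le\eps_0$ and $\sigma\in[0,1]$. Suppose that an $\eps$-accurate algorithm makes at most $N_f$ outer and $N_g$ inner evaluations, and that $\min(d,p)\ge C\eps^{-1}\log((N_f+N_g+1)/\eps)$. Then
\[
N_f\ge c\,d\,\eps^{-3/2}\qquad\text{and}\qquad N_g\ge c\,p\,\big(\sigma^{3/2}\eps^{-3/2}+\eps^{-1}\big).
\]
\end{theorem}

\begin{corollary}\label{cor:tight}
Fix $\mu\le\mu_0$. If $\eps\le\eps_0$ and $\min(d,p)\ge C'\eps^{-1}\log((d+p)/\eps)$ for a large absolute constant $C'$, then the smallest total number of evaluations of an $\eps$-accurate algorithm is
\[
\Theta\big(d\,\eps^{-3/2}+p\,\sigma^{3/2}\eps^{-3/2}+p\,\eps^{-1}\big),\qquad\text{uniformly in }\sigma\in[0,1].
\]
\end{corollary}

\paragraph*{Discussion.} Corollary~\ref{cor:upper} has the assumptions, the accuracy criterion and the single-loop form of the results in \cite{zoba}. It reduces the number of sequential rounds from $\eps^{-2}$ to $\eps^{-1}$. Relative to HF-ZOBA, it divides the outer cost by $(1+p/d)\eps^{-1/2}$ and the total cost by at least $\eps^{-1/2}$.

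It also goes below the order $(d+p)\eps^{-3/2}$ given by variance reduction alone, in two ways. First, the outer cost is that of a single-level problem in $\R^d$, at every noise level. If $p\gg d\eps^{-3/2}$, the whole run uses fewer outer evaluations than one coordinate-wise gradient of $f$. Second, the total cost is of smaller order whenever $p\gg d$ and $\sigma\ll1$. For $\sigma\le\eps^{1/3}$ it is $\cO(d\eps^{-3/2}+p\eps^{-1})$, so up to $d\eps^{-1/2}$ inner variables cost only a constant factor.

Theorem~\ref{thm:lower} shows that the two oracles behave differently: polynomially many additional outer evaluations cannot remove $p$ from the inner cost. The term $d\eps^{-3/2}$ is proved necessary for $N_f$, and hence for the total, but not separately for $N_g$.

\section{Conclusion}\label{sec:concl}
We determined the complexity of black-box stochastic bilevel optimization jointly in $d$, $p$, $\sigma$ and $\eps$ in high dimension, and attained it with a single-loop method whose outer cost does not involve $p$. This work is theoretical and reports no experiments. We have not optimized the dependence on $\mu$, and we assume that sample values are computed exactly. The optimal complexity for small $d$ is left open.

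\appendix

\section{Cost Comparison}\label{app:cost}
The first five rows below are as reported in \cite{zoba}. With the parameters given there, the bounds for ZOBA and HF-ZOBA are also their numbers of outer evaluations.
\begin{center}
\begin{tabular}{lll}
\toprule
Method & Loops & Evaluations\\
\midrule
ZDSBA \cite{ag} & two & $\cO((d+p)^4\eps^{-3}\log((d+p)/\eps))$\\
ZMDSBA \cite{akg} & two & $\cO(p(d+p)^2\eps^{-2}\log(1/\eps))$\\
Opt-ZMDSBA \cite{akg} & two & $\cO((d+p)\eps^{-2})$\\
ZOBA \cite{zoba} & one & $\cO(p(d+p)^2\eps^{-2})$\\
HF-ZOBA \cite{zoba} & one & $\cO((d+p)\eps^{-2})$\\
\midrule
ZONA, total & one & $\cO((d+\sigma^{3/2}p)\eps^{-3/2}+p\eps^{-1})$\\
ZONA, outer only & one & $\cO(d\eps^{-3/2})$\\
\bottomrule
\end{tabular}
\end{center}

\section{Auxiliary Results}

\paragraph*{Notation.} Matrices and higher derivatives carry the operator norm, and $\Lt X=(\E\|X\|^2)^{1/2}$. The value of $C$ may change from line to line.

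\subsection{Auxiliary results for Algorithm~\ref{alg}}

Here the assumptions and parameters are those of Theorem~\ref{thm:upper}, and $C$ depends only on $\mu$. Put $\theta=1-\mu/4\in[3/4,1)$ and $\lambda_j=(j+1)^2\theta^j$. Each factor of $S_j$ in \eqref{eq:series} is $1$-Lipschitz and has norm at most $1$, and $\|I-H\|\le\theta$. Hence $S_j$ is bounded by $2\lambda_j$ and is $2\lambda_j$-Lipschitz. Since $z^*$ is $\mu^{-1}$-Lipschitz, both $S$ and $\nabla\Psi$ are $C$-Lipschitz.

The first lemma is the reason why $d$ can replace $n$.

\begin{lemma}[Projected error]\label{lem:iso}
Let $w$ be uniform on $\{-1,1\}^n$ and let $a$ be an independent random vector with $\|a\|\le A$. Let $\nu$ be the average of $b$ independent copies of $ww^\top a-\E a$. Then $\E\nu=0$, and every fixed matrix $R$ with $r$ rows satisfies $\E\|R\nu\|^2\le3rA^2\|R\|^2/b$.
\end{lemma}
\begin{proof}
We have $\E ww^\top=I$. For fixed $a$ and $u$,
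\[
\E\langle w,a\rangle^2\langle w,u\rangle^2=\|a\|^2\|u\|^2+2\langle a,u\rangle^2-2\textstyle\sum_ia_i^2u_i^2\le3\|a\|^2\|u\|^2.
\]
So $\E\langle u,\nu\rangle^2\le3A^2\|u\|^2/b$. Sum over the rows $u$ of $R$.
\end{proof}

Let $\nabla^\circ f$ and $H_l^\circ$ be the surrogates with the same batches and exact directional derivatives:
\[
\nabla^\circ f=\frac1{b_f}\sum_iw_iw_i^\top\nabla f(y,\zeta_i),\qquad H^\circ_lv=\frac1{b_g}\sum_iw_iw_i^\top\nabla^2g(y,\xi_i)(v,0).
\]
Define $v_l$ and $S_j^\circ(y)$ from them as in \eqref{eq:chain}, and put $E_j(y)=S_j^\circ(y)-S_j(y)$.

\begin{lemma}[Error of one term]\label{lem:term}
For all $j\ge0$ and $y,y'$, with the same batches at both points, we have $\E E_j(y)=0$ and
\[
\Lt{E_j(y)}\le\frac{C\lambda_j}{\sqrt B},\qquad \Lt{E_j(y)-E_j(y')}\le\frac{C\lambda_j}{\sqrt B}\|y-y'\|,\qquad \Lt{\hat S_j(y)-S^\circ_j(y)}\le Cn^2h .
\]
\end{lemma}
\begin{proof}
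Let $\nu_0=\nabla^\circ f-\nabla F(y)$ and $\nu_l=\nabla^2G(y)(v_{l-1},0)-H_l^\circ v_{l-1}$. Lemma~\ref{lem:iso} applies to $\nu_0$ with $A=1$. Conditionally on the earlier batches, it applies to $\nu_l$ with $A=\|v_{l-1}\|$. Since $v_l=(I-H)v_{l-1}+[\nu_l]_z$,
\begin{equation}\label{eq:expand}
E_j=\sum_{l=0}^jR_l\nu_l,\qquad R_j\nu=[\nu]_x,\qquad R_l\nu=-\nabla^2_{xz}G\,(I-H)^{j-1-l}[\nu]_z\quad(l<j).
\end{equation}
In particular $\E E_j=0$. The deterministic matrix $R_l=R_l(y)$ has $d$ rows and norm at most $\theta^{j-l-1}$, and it is $j\theta^{j-l-2}$-Lipschitz in $y$.

{\it First bound.} If $v$ is independent of the $l$-th batch, Lemma~\ref{lem:iso} with $r=p$ gives
\begin{equation}\label{eq:contract}
\E\|v-[H_l^\circ v]_z\|^2\le\big((1-\mu)^2+3p/b_g\big)\E\|v\|^2\le\theta^2\,\E\|v\|^2,
\end{equation}
because $3p/b_g\le\mu/2$. Let $\Lambda^2=1+3p/b_f$. Then $\Lt{v_0}\le\Lambda$, so $\Lt{v_l}\le\theta^l\Lambda$. Although $\Lambda$ may be large, $b_g\ge b_f+3p$ ensures that
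\begin{equation}\label{eq:balance}
d\Lambda^2/b_g\le d/b_f=1/B .
\end{equation}
Now use Lemma~\ref{lem:iso} with $r=d$. For $l\ge1$ it gives $\Lt{R_l\nu_l}\le\theta^{j-2}\Lambda\sqrt{3d/b_g}\le C\theta^j/\sqrt B$, and for $l=0$ it gives $\Lt{R_0\nu_0}\le\theta^{j-1}\sqrt{3/B}$. Sum over $l$.

{\it Second bound.} Let $t=\|y-y'\|$, mark quantities at $y'$ with a prime, and put $\delta_l=v_l-v'_l$. Lemma~\ref{lem:iso} applies to $\nu_0-\nu_0'$ with $A=t$, so $\Lt{\delta_0}\le\Lambda t$. Conditionally on the earlier batches, it applies to $\nu_l-\nu_l'$ with $A_l=\|\delta_{l-1}\|+t\|v'_{l-1}\|$. The conditional second moment of $\delta_l$ is therefore at most
\[
\big((1-\mu)\|\delta_{l-1}\|+t\|v'_{l-1}\|\big)^2+\tfrac\mu2A_l^2\le\big(\theta\|\delta_{l-1}\|+2t\|v'_{l-1}\|\big)^2,
\]
by the triangle inequality in $\R^2$. Induction gives $\Lt{\delta_l}\le(1+3l)\theta^l\Lambda t$, and hence $\Lt{A_l}\le3l\theta^{l-1}\Lambda t$. By Lemma~\ref{lem:iso} and \eqref{eq:balance}, both $R_l(\nu_l-\nu_l')$ and $(R_l-R_l')\nu_l'$ have $L^2$ norm at most $C(j+1)\theta^jt/\sqrt B$. Sum over $l$ in \eqref{eq:expand}.

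{\it Third bound.} Let $\omega=hn^{3/2}\le\mu/4$. The second difference quotient in $\hat H$ equals
\[
\int_0^1\!\!\int_0^1w_i^\top\nabla^2g(y+shw_i+s'h\bar v,\xi_i)\,\bar v\,ds\,ds'.
\]
As $\|w_i\|=\sqrt n$, we obtain $\|\hat H_l(y;v)-H_l^\circ v\|\le\omega\|v\|$. Similarly, $\|\hat\nabla f-\nabla^\circ f\|\le\omega$. By \eqref{eq:contract}, $\Lt{\hat v_l}\le(\theta+\omega)\Lt{\hat v_{l-1}}$, so $\Lt{\hat v_l}\le2\Lambda$. By \eqref{eq:contract} again, $\Lt{\hat v_l-v_l}\le\theta\Lt{\hat v_{l-1}-v_{l-1}}+2\Lambda\omega$, so $\Lt{\hat v_l-v_l}\le C\Lambda\omega$. For $j\ge1$ it follows that
\[
\Lt{\hat S_j-S_j^\circ}\le\sqrt{1+3d/b_g}\;\Lt{\hat v_{j-1}-v_{j-1}}+2\Lambda\omega\le C\Lambda\omega .
\]
For $j=0$ the error is at most $\omega$. Finally, $\Lambda\le2\sqrt n$.
\end{proof}

The exponent of $\sigma$ comes from the following form of Landau's classical interpolation inequality.

\begin{lemma}[Small noise varies slowly]\label{lem:landau}
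Let $\mathcal N(y)=\nabla_zg(y,\xi)-\nabla_zG(y)$. Then $\E\|\mathcal N(y)-\mathcal N(y')\|^2\le8\bar\sigma\|y-y'\|^2$.
\end{lemma}
\begin{proof}
The derivative $D\mathcal N$ is $2$-Lipschitz. For a unit vector $u$ and $t>0$ we thus have $\|\mathcal N(y+tu)-\mathcal N(y)-tD\mathcal N(y)u\|\le t^2$, and so $\Lt{D\mathcal N(y)u}\le2\bar\sigma/t+t$. Take $t=\sqrt{2\bar\sigma}$ and integrate along the segment from $y'$ to $y$.
\end{proof}

The next lemma is the usual estimate for STORM \cite{storm}, with a perturbation.

\begin{lemma}[Recursive estimator]\label{lem:storm}
Let $(X,\hat X)$ be a pair of random maps and let $\bar X=\E X$. Suppose that, for all $y,y'$, the variance of $X(y)$ is at most $V_0$, the variance of $X(y)-X(y')$ is at most $V_1\|y-y'\|^2$, and $\Lt{\hat X(y)-X(y)}\le\omega$. Let $y^0,y^1,\dots$ be random points. Let $(X_i,\hat X_i)$ be a copy of $(X,\hat X)$ independent of the collection formed by $y^0,\dots,y^i$ and the earlier copies. For $a\in(0,1]$, set $U_0=\hat X_0(y^0)$ and $U_i=\hat X_i(y^i)+(1-a)(U_{i-1}-\hat X_i(y^{i-1}))$. Then
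\[
\sum_{i<I}\E\|U_i-\bar X(y^i)\|^2\le8\Big(\frac{V_0}a+aV_0I+\frac{V_1}a\sum_{1\le i<I}\E\|y^i-y^{i-1}\|^2+\frac{I\omega^2}{a^2}\Big).
\]
\end{lemma}
\begin{proof}
Run the recursion along the same points with $X_i$ in place of $\hat X_i$. This changes $U_i$ by at most $2\omega/a$ in $L^2$. With $N_i=X_i-\bar X$, the error of the new recursion satisfies
\[
e_i=(1-a)e_{i-1}+aN_i(y^i)+(1-a)\big(N_i(y^i)-N_i(y^{i-1})\big).
\]
The last two terms are conditionally centered. Hence $\E\|e_i\|^2\le(1-a)\E\|e_{i-1}\|^2+2a^2V_0+2V_1\E\|y^i-y^{i-1}\|^2$. Sum over $i$ and use $\E\|e_0\|^2\le V_0$.
\end{proof}

\begin{lemma}[Error of the search directions]\label{lem:dir}
Let $W=1+K/B^2$ and $Y=\sum_{k<K}\E\|y_{k+1}-y_k\|^2$. Then
\[
\mathcal E:=\sum_{k<K}\Big(\E\|D_z^k-\nabla_zG(y_k)\|^2+\E\|D_x^k-S(y_k)\|^2\Big)\le C(W+Y).
\]
\end{lemma}
\begin{proof}
For $D_z^k$, let $X$ be the batch average of the exact gradients $\nabla_zg$. By Lemma~\ref{lem:landau}, we can apply Lemma~\ref{lem:storm} with $a=\bar\sigma/b_z$, $V_0=\bar\sigma^2/b_z$, $V_1=8\bar\sigma/b_z$ and $\omega=\sqrt p\,h$. Since $\bar\sigma^{3/2}B\le b_z\le2\bar\sigma^{3/2}B$, we have $V_0/a\le1$, $aV_0\le B^{-2}$, $V_1/a=8$ and $\omega/a\le2B\sqrt p\,h\le1/B$. This bounds the first sum.

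For $D_x^k$, fix $j\le J$ and write $P=P_j$. At most $K/P$ estimates $U_{j,i}$ are used, and $\sum_i\E\|y_{iP}-y_{(i-1)P}\|^2\le PY$. By Lemma~\ref{lem:term}, we can apply Lemma~\ref{lem:storm} with $a=1/B$, $V_0=V_1=C\lambda_j^2/B$ and $\omega=Cn^2h$. This gives
\[
\sum_{i\ge0}\E\|U_{j,i}-S_j(y_{iP})\|^2\le C\lambda_j^2(W+PY)+\frac{CW}{P(J+1)^2}.
\]
Each $U_{j,i}$ with $i\ge0$ is used in at most $P$ iterations $k$, all with $0\le k-iP<2P$. The terms $\E\|S_j(y_k)-S_j(y_{iP})\|^2$ for these iterations add up to at most $(2\lambda_j)^2(2P)^2Y$. The first $P$ iterations use $U_{j,-1}=0$ and contribute at most $4P\lambda_j^2$. Therefore
\[
\Big(\sum_{k<K}\E\|U_{j,\lfloor k/P_j\rfloor-1}-S_j(y_k)\|^2\Big)^{1/2}\le C\Big(P_j\lambda_j+\frac1{J+1}\Big)\sqrt{W+Y}.
\]
Sum over $j\le J$ by Minkowski's inequality, using $\sum_jP_j\lambda_j\le C$. The omitted terms satisfy $\sum_{j>J}\|S_j\|\le(1-\mu)^J/\mu\le1/(\mu B)$, so they contribute at most $CW$.
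\end{proof}

\subsection{Auxiliary results for the lower bounds}\label{app:lb}

The hard instances have $T$ blocks of outer variables. Block $j$ can decrease along a hidden direction $u_j$, which the function values disclose only when $z$ is close to a hidden point $a_j$, called its {\it key}. The keys must in turn be estimated from linear measurements.

Here $M$ is a sufficiently large absolute constant, and $C$ denotes absolute constants that do not depend on $M$. Given $\eta>0$ and $\ell\in[M^3\eta,1]$, set
\[
\tau=M\eta,\qquad r=\tau/4,\qquad T=\lfloor1/(\eta\ell)\rfloor .
\]
For a matrix $V$, let $|V|$ be the largest norm of a column. We call $A=(a_1,\dots,a_T)\in\R^{q\times T}$ {\it admissible} if $|A|\le2\tau$ and $\|a_i-a_j\|>2r$ for $i\ne j$.

Fix a smooth $\phi:\R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. The ramp
\[
\varphi(t)=\int_0^t\big(1-\phi(t'/\eta)\big)\,\phi\big(t'/(4\ell)\big)\,dt'
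\]
vanishes for $t\le0$. It satisfies $0\le\varphi\le4\ell$, $0\le\varphi'\le1$ and $|\varphi''|\le C/\eta$, and $\varphi'=1$ on $[\eta,2\ell]$. For unit vectors $u_j\in\R^m$ and $x=(x_1,\dots,x_T)\in(\R^m)^T$, define
\begin{gather*}
n_j=\sqrt{\eta^2+\|x_j\|^2},\qquad t_j=2\langle u_j,x_j\rangle-n_j,\qquad\psi_j=\phi(t_j/\ell),\qquad\beta_j=\psi_j\,\phi\Big(\sum_{i<j}\psi_i\Big),\\
\Phi(z,x)=\eta\sum_{j=1}^T\Big(n_j-2\varphi\big(t_j+3\eta\,\phi(\|z-a_j\|/r)\big)\Big),\qquad
\Gamma_V(z,x)=\phi(\|z\|/\ell)\,\langle z,V\beta(x)\rangle ,
\end{gather*}
where $V$ is any matrix with $T$ columns. Let $Q$ be the Huber function, with $Q(0)=0$ and $\nabla Q(s)=s/\max(1,\|s\|)$. We call $x$ {\it unfinished} if $t_j\le0$ for some $j$.

\begin{lemma}[Properties of the construction]\label{lem:gadget}
Let $A$ be admissible.\\
(I) $\|\nabla\Phi\|\le C$, $\|\nabla^2\Phi\|\le C$, $\|\nabla_z\Phi\|\le C\eta/M$ and $\Phi(z,0)-\inf\Phi\le8$.\\
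(II) $\sum_j\beta_j\le2$. For $0\le k\le3$, $\|D^k(V\beta)\|\le C|V|\ell^{-k}$ and $\|D^k\Gamma_V\|\le C|V|\ell^{1-k}$.\\
(III) If $x$ is unfinished and $\|z-A\beta(x)\|\le r/2$, then $\|\nabla_x\Phi(z,x)\|\ge\eta/4$.\\
(IV) If $|V|\le2\tau$ and $\|\nabla Q(s)-\nabla_s\Gamma_V(s,x)\|\le\eta$, then $\|s-V\beta(x)\|\le\eta$ and $\|\nabla_x\Gamma_V(s,x)\|\le C\eta/M$.
\end{lemma}
\begin{proof}
(I) The closed balls of radius $r$ around the keys are disjoint. So, near any point, at most one summand of $\Phi$ depends on $z$, and its gradient in $z$ has norm at most $C\eta^2/r\le C\eta/M$. The summands involve disjoint blocks of $x$. Each argument of $\varphi$ has gradient bounded by $C$ and Hessian bounded by $C/\eta$, so each summand has Hessian bounded by $C$. Finally, $\|\nabla_x\Phi\|\le7\eta\sqrt T\le7$, $\Phi(z,0)\le\eta^2T$ and $\Phi\ge\eta^2T-8\eta\ell T$.

(II) Fix $x$ and let $I=\{j:\sum_{i<j}\psi_i<1\}$, which is an initial segment of indices. For $j\notin I$, $\beta_j$ and all its derivatives vanish at $x$. Also $\sum_{j\in I}\psi_j\le2$, which proves the first claim. The derivatives of $\psi_j$ vanish unless $t_j\ge\ell/2$. In that case $\|x_j\|\ge\ell/2$, so $\|D^kt_j\|\le C\ell^{1-k}$ for $1\le k\le3$. Moreover $(\phi')^2\le C\phi$, because $\phi\ge0$ and $\phi''$ is bounded. For a unit vector $w=(w_1,\dots,w_T)$ and $k=2,3$, we get
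\[
\sum_{j\in I}|\partial_w\psi_j|\le\frac C\ell\sum_{j\in I}\sqrt{\psi_j}\,\|w_j\|\le\frac C\ell,\qquad
\sum_{j\in I}|\partial_w^k\psi_j|\le\frac C{\ell^k}\sum_j\|w_j\|^k\le\frac C{\ell^k}.
\]
The chain and product rules give $\sum_j|\partial^k_w\beta_j|\le C\ell^{-k}$ for $k\le3$, which bounds $D^k(V\beta)$ by polarization. The $k$-th derivative of $z\mapsto\phi(\|z\|/\ell)z$ is bounded by $C\ell^{1-k}$, and the bound on $D^k\Gamma_V$ follows.

(III) Let $j$ be the first index with $t_j<\ell$, and let $t\le2\ell$ be the argument of $\varphi$ in the $j$-th summand. With $w=x_j/n_j$,
\[
\nabla_{x_j}\Phi=\eta\big((1+2\varphi'(t))\,w-4\varphi'(t)\,u_j\big).
\]
If $t\ge\eta$, then $\varphi'(t)=1$ and this vector has norm at least $\eta$. Otherwise $t_j<\eta\le\ell/2$, so $\psi_j=1$, while $\psi_i=0$ for $i<j$. Hence $A\beta(x)=a_j$, and the hypothesis on $z$ gives $t=t_j+3\eta$. The inequality $t<\eta$ now yields $2\langle u_j,x_j\rangle<n_j-2\eta\le\|x_j\|-\eta$. Thus $\langle u_j,w\rangle\le\|w\|/2$ and $\|x_j\|\ge\eta/3$, and the latter gives $\|w\|^2\ge1/10$. For $c_1\ge1$ and $c_2\ge0$ we conclude with
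\[
\|c_1w-c_2u_j\|^2\ge c_1^2\|w\|^2-c_1c_2\|w\|+c_2^2\ge\tfrac34\|w\|^2>\tfrac1{16}.
\]

(IV) By (II), $\|\nabla Q(s)\|\le C\tau<\ell/2$. Hence $\nabla Q(s)=s$ and $\|s\|\le C\tau$, and $\Gamma_V=\langle s,V\beta\rangle$ near $(s,x)$. This gives the first claim, and $\|\nabla_x\Gamma_V\|\le C\tau^2/\ell\le C\eta/M$.
\end{proof}

A ball of radius $r$ in $\R^q$ has volume at most $(2\pi\mathrm er^2/q)^{q/2}$. So a Gaussian vector $X\in\R^q$ with covariance $\Sigma$ satisfies, for all $z$ and $r$,
\begin{equation}\label{eq:ball}
\mathbb P(\|X-z\|\le r)\,\sqrt{\det\Sigma}\le(\mathrm er^2/q)^{q/2}.
\end{equation}

\begin{lemma}[Finding all keys]\label{lem:game}
Let $A,\Xi_1,\dots,\Xi_N$ be independent $q\times T$ matrices with i.i.d.\ centered Gaussian entries, of variance $\tau^2/q$ for $A$ and $\varsigma^2/q$ for each $\Xi_i$. A randomized player adaptively makes at most $qT\varsigma^2/\tau^2$ measurements and at most $N$ guesses. A measurement returns a chosen linear functional of a chosen matrix $A+\Xi_i$. A guess is a point of $\R^q$, and it reveals the index and the value of every column of $A$ within distance $r=\tau/4$. Then all columns are revealed with probability at most $(N\mathrm e^{-q/2})^T$.
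\end{lemma}
\begin{proof}
Condition on the player's randomness. Extend the strategy to all histories so that it respects the measurement budget and makes exactly $N$ guesses. Fix $k_1,\dots,k_T\in\{1,\dots,N\}$. Consider the modified game in which $a_j$ is revealed just after guess $k_j$, successful or not, with ties ordered by index. Let $\mathcal H_j$ be the event that this guess is within distance $r$ of $a_j$. If in the original game each $a_j$ is first revealed by guess $k_j$, then the two games coincide and all $\mathcal H_j$ occur. By a union bound over $(k_j)$, it suffices to prove $\mathbb P(\bigcap_j\mathcal H_j)\le\mathrm e^{-qT/2}$.

In the modified game, every observation is a linear function of a Gaussian vector, chosen on the basis of earlier observations. By induction, the conditional law given the past is Gaussian, with the covariance that it would have if these linear functions had been fixed in advance. Let $\Sigma_j$ be the conditional covariance of $a_j$ just before it is revealed. Applying \eqref{eq:ball} conditionally at each of these $T$ times gives
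\begin{equation}\label{eq:prod}
\E\prod_{j=1}^T\mathbf 1_{\mathcal H_j}\sqrt{\det\Sigma_j}\le(\mathrm er^2/q)^{qT/2}.
\end{equation}
Now fix any list of measurements within the budget, and let $\Sigma$ be the covariance of $A\in\R^{qT}$ given all of them. Further conditioning decreases a Gaussian covariance. So $\Sigma_j$ dominates the covariance of $a_j$ given all measurements and the previously revealed columns, and the Schur determinant formula gives $\prod_j\det\Sigma_j\ge\det\Sigma$. Let $\Pi_i$ be the orthogonal projector onto the span of the functionals applied to $A+\Xi_i$. Then
\[
\Sigma^{-1}=\frac q{\tau^2}I+\frac q{\varsigma^2}\sum_i\Pi_i,\qquad\sum_i\operatorname{tr}\Pi_i\le\frac{qT\varsigma^2}{\tau^2}.
\]
The mean eigenvalue of $\Sigma^{-1}$ is at most $2q/\tau^2$, so $\det\Sigma\ge(\tau^2/(2q))^{qT}$. This holds along every run. By \eqref{eq:prod}, $\mathbb P(\bigcap_j\mathcal H_j)\le(\mathrm e/8)^{qT/2}\le\mathrm e^{-qT/2}$.
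\end{proof}

\section{Proofs of Main Results}

\subsection*{Proof of Theorem~\ref{thm:upper}}
Constants depend only on $\mu$, and $\rho\le1$. Let $W,Y,\mathcal E$ be as in Lemma~\ref{lem:dir}, and put
\[
\delta_k=\|z_k-z^*(x_k)\|,\qquad Z=\sum_{k<K}\E\delta_k^2,\qquad\mathcal D=\sum_{k<K}\E\|D_x^k\|^2 .
\]
All these quantities are finite, by induction on $k$. An exact gradient step on $G(\cdot,x_k)$ contracts the distance to $z^*(x_k)$ by $1-\rho\mu$. Hence
\[
\delta_{k+1}\le(1-\rho\mu)\delta_k+\rho\|D_z^k-\nabla_zG(y_k)\|+\gamma\mu^{-1}\|D_x^k\| .
\]
Minkowski's inequality gives $\rho\mu\sqrt Z\le\delta_0+\rho\sqrt{\mathcal E}+\gamma\mu^{-1}\sqrt{\mathcal D}$. Using $\gamma=\rho^2$ and $\|\nabla_zG(y_k)\|\le\delta_k$, we obtain
\[
Z\le C\big(\Ri/\rho^2+\mathcal E+\rho^2\mathcal D\big),\qquad Y\le\rho^4\mathcal D+2\rho^2(Z+\mathcal E).
\]
Together with Lemma~\ref{lem:dir}, these give $Z+\mathcal E\le C(\Ri/\rho^2+W+\rho^2\mathcal D)+C\rho^2(Z+\mathcal E)$. For $\rho_0$ small enough, therefore,
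\begin{equation}\label{eq:ZE}
Z+\mathcal E\le C\big(\Ri/\rho^2+W+\rho^2\mathcal D\big).
\end{equation}
Since $\nabla\Psi$ is $C$-Lipschitz, for small $\rho_0$ we also have
\[
\Psi(x_{k+1})\le\Psi(x_k)-\frac\gamma2\|\nabla\Psi(x_k)\|^2-\frac\gamma4\|D_x^k\|^2+\frac\gamma2\|D_x^k-\nabla\Psi(x_k)\|^2 .
\]
By \eqref{eq:series}, $\|S(y_k)-\nabla\Psi(x_k)\|\le C\delta_k$. Summing over $k$ and using \eqref{eq:ZE},
\[
K\alpha_K+\tfrac12\mathcal D\le2\Ri/\gamma+C(Z+\mathcal E)\le C\big(\Ri/\rho^2+W\big)+C\rho^2\mathcal D .
\]
Decrease $\rho_0$ so that the last term is at most $\mathcal D/2$, and divide by $K$.\qed

\subsection*{Proof of Corollary~\ref{cor:upper}}
With $C$ from Theorem~\ref{thm:upper}, take $B=2+\lceil\sqrt{2C/\eps}\,\rceil$ and $K=\lceil4CR/(\rho_0^2\eps)\rceil$. Then $\alpha_K\le\eps$. Since $b_z\le\sigma^{3/2}B+1$, the counts follow from \eqref{eq:count}.\qed

\subsection*{Proof of Theorem~\ref{thm:lower}}
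We use the notation of Appendix~\ref{app:lb}. Let $N=N_f+N_g+1$ and $\eta=10C_0\sqrt\eps$, where the absolute constant $C_0\ge1$ is fixed in Step~2. We take $\eps_0$ small in terms of $M$ and $C_0$. Relabelling samples in order of first use, we may assume that all indices are at most $N$.

\paragraph*{Step 1: three instances.} Let $m=\lceil8\log(16NT)\rceil$. Draw $A,\Xi_1,\dots,\Xi_N$ as in Lemma~\ref{lem:game}, and draw the $u_j$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Let $\tilde\Xi_i$ be $\Xi_i$ with every column of norm greater than $2\varsigma$ replaced by zero. These matrices are i.i.d.\ and centered, and they serve as the samples $\tilde\Xi$. The outer variable consists of $x\in\R^{mT}$, possibly an auxiliary block $s$, and unused coordinates.

\begin{enumerate}
\item[(a)] {\it Noisy inner objective}, used only if $\sigma\ge\eta^{2/3}$. Take $q=p$, $\ell=\sqrt\sigma$, $\varsigma=\sigma/M$, and
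\[
f=\Phi(z,x),\qquad g=\tfrac12\|z\|^2-\Gamma_{A+\tilde\Xi}(z,x).
\]
\item[(b)] {\it Noisy outer objective.} Take $q=\lceil d/2\rceil$, $s\in\R^q$, $\ell=1$, $\varsigma=1/M$, and
\[
f=\Phi(s,x)+Q(s)-\Gamma_{A+\tilde\Xi}(s,x),\qquad g=\tfrac12\|z\|^2 .
\]
\item[(c)] {\it No noise.} Take $q=p$, $s\in\R^T$, $\ell=M^3\eta$, $\varsigma=\eta$, and
\[
f=\Phi(z,x)+Q(s)-\Gamma_{\tau I_T}(s,x),\qquad g=\tfrac12\|z\|^2-\tau^{-1}\langle z,(A+\Xi_1)s\rangle .
\]
Here $\Xi_1$ is a fixed part of the instance.
\end{enumerate}
In each case $\ell\in[M^3\eta,1]$ and $T\le\eps^{-1}$, and in (a) and (b) we have $\tau\le\varsigma$. The hypothesis on $\min(d,p)$ ensures that the outer variables fit in $\R^d$, that $q\ge T$, and that
\begin{equation}\label{eq:small}
(T^2+T+NT+N+1)\,\mathrm e^{-q/2}\le1/8 .
\end{equation}
Call an instance {\it valid} if $A$ is admissible and, in case (c), also $|\Xi_1|\le2\eta$ and $\|A+\Xi_1\|\le5\tau$. By Gaussian concentration, a given column of $A$ or $\Xi_i$ has norm above $2\tau$ or $2\varsigma$, respectively, with probability at most $\mathrm e^{-q/2}$. By \eqref{eq:ball}, two given keys are within distance $2r$ with probability at most $\mathrm e^{-q/2}$. A standard Gaussian $q\times T$ matrix has norm above $2\sqrt q+\sqrt T$ with probability at most $\mathrm e^{-q/2}$. So, except with probability $(T^2+T+NT+1)\mathrm e^{-q/2}$, the instance is valid and $\tilde\Xi_i=\Xi_i$ for all $i\le N$.

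\paragraph*{Step 2: the assumptions hold.} Consider a valid instance. In (a) we have $|A+\tilde\Xi|\le4\sigma/M$ and $\ell^2=\sigma$. By Lemma~\ref{lem:gadget}(II), the second and third derivatives of $\Gamma_{A+\tilde\Xi}$ are bounded by $C/M\le1/2$, and the gradient noise satisfies $\|\nabla\Gamma_{\tilde\Xi}\|\le C\sigma/M\le\sigma$. In (b) and (c), $g$ is a deterministic quadratic with Hessian bounded by $6$. In all cases $g$ is $\frac12$-strongly convex in $z$. By Lemma~\ref{lem:gadget}(I)--(II), $f$ and $\nabla f$ are $C$-Lipschitz and $\Psi(0)-\inf\Psi\le C$. The inner solutions are
\[
\text{(a) } z^*=A\beta(x),\qquad\text{(b) } z^*=0,\qquad\text{(c) } z^*=\tau^{-1}(A+\Xi_1)s,
\]
where (a) uses $\|A\beta\|\le4\tau<\ell/2$. Thus $\|z^*(0)\|\le1/2$. For a large absolute constant $C_0$, the pair $(f/C_0,g/C_0)$ satisfies Assumptions~\ref{a1}--\ref{a3} with $\mu_0=1/(2C_0)$, and it has $\Ri\le1$. We work with the unscaled pair until the last step.

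\paragraph*{Step 3: unfinished points are not stationary.} We claim that $\|\nabla\Psi\|>\eta/8$ whenever the instance is valid and $x$ is unfinished. Roman numerals refer to Lemma~\ref{lem:gadget}. In (a), $\|Dz^*\|\le C\tau/\ell\le1$, so (I) and (III) give $\|\nabla\Psi\|\ge\eta/4-C\eta/M>\eta/8$.

In (b) and (c), suppose that $\|\nabla\Psi\|\le\eta/8$. By (I), the contribution of $\Phi$ to $\nabla_s\Psi$ has norm at most $C\eta/M$. So (IV) applies, with $V=A$ in (b) and $V=\tau I_T$ in (c). In (b) it gives $\|s-A\beta\|\le\eta\le r/2$. In (c) it gives $\|s-\tau\beta\|\le\eta$, whence $\|z^*-A\beta\|\le5\eta+\|\Xi_1\beta\|\le9\eta\le r/2$. In both cases (III) and (IV) yield $\|\nabla_x\Psi\|\ge\eta/4-C\eta/M>\eta/8$, a contradiction.

\paragraph*{Step 4: reduction to Lemma~\ref{lem:game}.} Call {\it costly} the inner evaluations in (a) and (c), and the outer evaluations in (b). Suppose that the algorithm makes at most $qT\varsigma^2/\tau^2$ costly evaluations. A player simulates it as follows, with the $u_j$ as private randomness.

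At each outer evaluation, the player first submits the first argument of $\Phi$ as a guess. It reads $u_j$ only once $a_j$ has been revealed. To answer any query, it sets $\psi_j=1$ and replaces the $j$-th ramp in $\Phi$ by $0$ for every unrevealed $j$, and it uses $\Xi_i$ in place of $\tilde\Xi_i$. The answer to a costly query is then determined by one linear functional of one matrix $A+\Xi_i$, and the other queries need no measurement. By Lemma~\ref{lem:game}, some key is never revealed, except with probability $N\mathrm e^{-q/2}$.

Until $a_j$ is revealed, the simulated run does not depend on $u_j$. For fixed $x_j$, Hoeffding's inequality gives
\[
\mathbb P(t_j>0)\le\mathbb P\big(\langle u_j,x_j\rangle>\|x_j\|/2\big)\le\mathrm e^{-m/8}.
\]
So, except with probability $NT\mathrm e^{-m/8}\le1/16$, every query and the output satisfy $t_j\le0$ for all $j$ unrevealed at that time. On this event the two substitutions are exact. Indeed, $t_j\le0$ gives $\psi_j=1$, and an unrevealed key is farther than $r$ from the current guess, so its ramp equals $\varphi(t_j)=0$.

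By Step~1 and \eqref{eq:small}, with probability at least $3/4$ the instance is valid, the simulated and true runs coincide, and the output is unfinished. Hence there is a fixed valid instance on which the output is unfinished with probability at least $3/4$. After scaling by $1/C_0$, Step~3 gives
\[
\E\|\nabla\Psi(\hat x)\|^2\ge\frac34\Big(\frac\eta{8C_0}\Big)^2>\eps .
\]
An $\eps$-accurate algorithm therefore needs a budget of more than $qT\varsigma^2/\tau^2\ge q\varsigma^2/(2M^2\ell\eta^3)$ costly evaluations. In the three cases this reads
\[
\text{(a) } N_g\ge\frac{p\,\sigma^{3/2}}{2M^4\eta^3},\qquad\text{(b) } N_f\ge\frac d{4M^4\eta^3},\qquad\text{(c) } N_g\ge\frac p{2M^5\eta^2}.
\]
If $\sigma<\eta^{2/3}$, then $\sigma^{3/2}\eta^{-3}<\eta^{-2}$, and (c) alone gives the bound on $N_g$. Since $\eta=10C_0\sqrt\eps$, the theorem follows.\qed

\subsection*{Proof of Corollary~\ref{cor:tight}}
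For the upper bound, apply Corollary~\ref{cor:upper} with $R=1$ and return a uniformly chosen iterate. For the lower bound, there is nothing to prove if the total budget exceeds $(d+p)\eps^{-3/2}$. Otherwise the dimension condition of Theorem~\ref{thm:lower} holds for large $C'$, and the total budget is at least the larger of the two bounds of that theorem.\qed

\end{document}
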